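# Which Running Costs Make Optimal Leader–Follower Consensus Fixed-Time? A Keller–Osserman Criterion for Integrator Chains with Uncertain Nonlinear Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time optimal controllers are usually designed inversely, by fitting a model-dependent running cost to a prescribed value function. This paper treats the direct problem. The followers are integrator chains of any order with heterogeneous nonlinear drifts, on any digraph rooted at the leader. Each local cost is comparable to a sum of monotone penalties of polynomial growth on the error, its derivatives and the input. The derivative and input penalties are convex and superlinear. The state penalty must dominate the drift but is otherwise independent of it. One integral $\Theta$, computed from the penalties, decides fixed-time convergence. If $\Theta<\infty$, every open-loop Nash equilibrium and every team optimum reaches exact consensus by time $C\Theta$. If $\Theta=\infty$ and the penalties are regular, as sums of powers are, fixed-time convergence is impossible. For a quadratic input cost, smooth drifts and a smooth bounded leader motion, a sufficiently steep corner in the position penalty gives the same criterion even when tracking needs persistent control effort. Existence results and, for convex costs without persistent effort, a model-free distributed feedback complete the analysis.

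## I. Introduction

In optimal leader–follower control, each agent weighs its disagreement with its neighbors against its control effort [1]. Fixed-time control requires the disagreement to vanish within a time independent of the initial state [2]. To combine the two, one must know which costs have optimal solutions with this property.

The usual route is inverse: a function with the desired decay is postulated, and a cost is found for which it solves the Hamilton–Jacobi–Bellman equation [3]. Vu and Doan [4] ask how a performance index should be built so that its optimum has the required convergence by itself. They give an inverse construction for unknown nonlinear networks. Their cost contains the identified drift and can be negative. Their network guarantee is practical convergence on an assumed compact domain.

Less is known about the direct problem. The closest result is due to Weng, Chitour and Mason [5], who obtain finite-time convergence for one known integrator chain with a convex homogeneous cost. They list fixed-time stabilization and model perturbations as further directions. Gugat, Schuster and Zuazua [6] show that nonsmooth tracking terms bring linear systems exactly to a steady state. Cohen and Zitridis [7] prove exponential turnpike estimates for open-loop equilibria of monotone stochastic games.

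The integral used here has antecedents in elliptic equations. These are the conditions of Keller [8] and Osserman [9] at infinity and of Vázquez [10] at zero, and the higher-order results of Bernis [11] and Kon'kov and Shishkov [12]. Our upper bound adapts the local energy method of that literature. We also use the quasi-minima of Giaquinta and Giusti [13], and a sum of unilateral deviations in the spirit of Roughgarden [14].

To describe the answer, suppose that follower $i$ pays
$$q_0(|e_i|)+q_1(|\dot e_i|)+\dots+q_{n-1}(|e_i^{(n-1)}|)+q_n(|u_i|).$$
The deciding quantity is
$$\Theta=\int_0^\infty\ \max_{k\ge1,\ q_k\not\equiv0}\left(\frac{s}{q_k^{-1}(q_0(s))}\right)^{1/k}\frac{ds}{s}.$$

Under the growth conditions of Section II, and with a state penalty that dominates the drift, the paper makes four contributions.

First, $\Theta<\infty$ is sufficient for exact fixed-time consensus, and it is necessary for regular penalties (Theorem 2). For sums of powers, the position error alone must carry both the smallest and the largest exponent in the cost. In particular, a two-power penalty on the norm of the full error state fails for agents of order two or more.

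Second, for a quadratic input cost and smooth data, the criterion extends to a moving leader if $q_0$ has a sufficiently steep corner at zero. In general the corner is necessary (Theorem 3).

Third, when $\Theta<\infty$, team optima exist. Nash equilibria exist on acyclic graphs, and on all graphs for convex costs and affine drifts. For convex costs, approximate equilibria exist in the remaining cases (Theorem 4).

Fourth, when consensus needs no persistent effort, the criterion survives any constant factor of suboptimality. For convex penalties and a quadratic input cost, a continuous distributed feedback achieves such a factor without a model (Theorem 5).

*Notation:* $|\cdot|$ is the Euclidean norm. The state of a vector function $z$ is $\mathbf z=(z,\dot z,\dots,z^{(n-1)})$, and a generic state is $Z=(Z_0,\dots,Z_{n-1})$. A symbol without its follower index denotes the stacked vector, on which $N\times N$ matrices act blockwise. A constant is *structural* if it depends only on the data $n,P,\alpha,\beta,K$ defined below. Unless stated otherwise, $c,C>0$ are structural and may change between lines, and $A\asymp B$ means $cB\le A\le CB$.

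## II. Preliminaries and Problem Formulation

### A. Preliminaries

There are $N$ followers, with edge weights $a_{ij}\ge0$, $a_{ii}=0$, and pinning gains $b_i\ge0$.

**Assumption 1 (Rooted graph).** A directed path leads from the leader to each follower.

Put $p_{ij}=a_{ij}/(b_i+\sum_l a_{il})$, $P=[p_{ij}]$ and $\mathcal H=I_N-P$. Then $P$ is substochastic with spectral radius less than one. Hence $w=\mathcal H^{-\top}\mathbf 1$ satisfies
$$w_j\ge1,\qquad \sum_i w_ip_{ij}=w_j-1. \tag{1}$$

**Assumption 2 (Penalties).** Let $1<\alpha\le\beta$ and $n\in\mathcal K\subseteq\{1,\dots,n\}$.

- For $k\in\mathcal K\cup\{0\}$, the function $q_k:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, vanishes exactly at $0$, and satisfies $q_k(\theta s)\le\theta^\beta q_k(s)$ for $\theta\ge1$.
- For $k\in\mathcal K$, it is also convex and satisfies $q_k(\theta s)\ge\theta^\alpha q_k(s)$ for $\theta\ge1$.
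- The remaining $q_k$ are zero.

The position penalty $q_0$ need not be convex. Separating the cases $b\le\eta a$ and $b>\eta a$ gives
$$q_k(a+b)\le(1+\eta)^\beta q_k(a)+(1+1/\eta)^\beta q_k(b),\qquad \eta>0. \tag{2}$$

For $k\in\mathcal K$ and $s>0$, define $\tau_k(s)$ by $q_k(s/\tau_k(s)^k)=q_0(s)$. Set
$$\tau=\max_{k\in\mathcal K}\tau_k,\qquad W=q_0\tau,\qquad \Theta(a,b)=\int_a^b\tau(s)\frac{ds}{s},\qquad \Theta=\Theta(0,\infty). \tag{3}$$
Thus $\tau(s)$ and $W(s)$ are the natural time and cost for removing an error of size $s$. By monotonicity,
$$q_k\big(s/\tau(s)^k\big)\le q_0(s),\qquad 0\le k\le n. \tag{4}$$

**Definition 1 (Regular penalties).** The penalties are *regular* if each ratio $\tau_k/\tau$ has a limit at $0$ and a limit at $\infty$.

Regularity is automatic if $\mathcal K=\{n\}$, and hence for first-order agents. It is used only for necessity.

**Lemma 1 (Change of scale).** For $\theta\ge1$,
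$$\theta^{-\beta}\le\frac{\tau(\theta s)}{\tau(s)}\le\theta,\qquad \theta^{1/n}\le\frac{W(\theta s)}{W(s)}\le\theta^{\beta+1}. \tag{5}$$
Consequently, $W$ is an increasing bijection of $(0,\infty)$. For $0<\sigma<1$, one has $\Theta(\sigma a,\sigma b)\ge\sigma\Theta(a,b)$, and $\Theta(\sigma s,s)\asymp\tau(s)$ with constants depending on $\sigma$.

*Proof:* See Appendix A.

Define the state penalty and the energy by
$$Q(Z)=\sum_{k<n}q_k(|Z_k|),\qquad \mathcal F(z;I)=\int_I\big[Q(\mathbf z)+q_n(|z^{(n)}|)\big]dt. \tag{6}$$
A *trajectory* is a $C^{n-1}$ function with $z^{(n-1)}$ locally absolutely continuous and locally finite energy. By (2), trajectories form a linear space.

A *cutoff* on an interval is a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to $1$ near one endpoint and to $0$ near the other.

**Lemma 2 (Window estimates).** Let $I$ have length $h$, and let a trajectory satisfy $|z|\le a$ on a subset of $I$ of measure at least $h/2$. Then, for $0\le j<k\le n$ and every cutoff $\chi$ on $I$,
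$$h^j\sup_I|z^{(j)}|\le C\Big(a+h^{k-1}\int_I|z^{(k)}|\Big), \tag{7}$$
$$\mathcal F(\chi z;I)\le C\mathcal F(z;I)+Ch\sum_{l\in\mathcal K}q_l(a/h^l). \tag{8}$$

*Proof:* See Appendix B.

### B. Problem Formulation

Follower $i$ obeys
$$x_i^{(n)}=f_i(t,\mathbf x_i)+u_i,\qquad x_i,u_i\in\mathbb R^D,$$
where $f_i$ is continuous and locally Lipschitz in the state. Let the leader trajectory $x_0(t)$ and the formation offsets $o_i(t)$ be of class $C^n$. The tracking errors $y_i=x_i-x_0-o_i$ satisfy
$$y_i^{(n)}=F_i(t,\mathbf y_i)+u_i \tag{9}$$
with continuous $F_i$. The normalized neighborhood errors are
$$e_i=y_i-\sum_jp_{ij}y_j,\qquad e=\mathcal Hy. \tag{10}$$
We identify a strategy with its trajectory and recover $u_i$ from (9). On $[0,\infty)$, the *settling time* is
$$T=\inf\{t\ge0: e=0\text{ on }[t,\infty)\}\in[0,\infty].$$

The local and team costs are
$$J_i(y;I)=\int_I\big[Q_i(t,\mathbf e_i)+q_n(|u_i|)+\psi_i(t,\mathbf y_i)\big]dt,\qquad J=\sum_iJ_i. \tag{11}$$
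Here $Q_i$ is any continuous function with $Q\le Q_i\le KQ$. In the control problem $\psi_i=0$. We carry this continuous auxiliary term because it arises in the proof of Theorem 3.

Throughout, $\delta_0\in(0,1]$ is a small structural constant. The requirements on it appear in the proofs of Theorems 1, 4 and 5.

**Assumption 3 (Dominated drift).** For some $\delta\le\delta_0$ and all $i,t,Z$,
$$q_n(|F_i(t,Z)|)+|\psi_i(t,Z)|\le\delta Q(Z).$$

This forces $F_i(t,0)=0$, so consensus needs no persistent effort. Section V-B treats $F_i(t,0)\ne0$.

**Remark 1 (Choice of weights).** Multiplying the state penalties by $\lambda\ge1$ divides $\delta$ by $\lambda$ and does not increase $\tau$. Thus any known bound $q_n(|F_i|)\le LQ$ suffices. Multiplying $q_0$ alone by $\lambda\ge1$ multiplies $\Theta$ by at most $\lambda^{-1/(n\beta)}$, because $q_k^{-1}(\lambda x)\ge\lambda^{1/\beta}q_k^{-1}(x)$. Neither operation changes $\alpha$ or $\beta$.

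**Definition 2 (Optimal play).** A trajectory $y$ is an *$\varepsilon$-Nash play* if
$$J_i(y;I)\le J_i(y_i',y_{-i};I)+\varepsilon\mathcal F(e;I) \tag{12}$$
for every $i$, every compact subinterval $I$ of its domain, and every $y_i'$ with the same states as $y_i$ at both ends of $I$. A *Nash play* has $\varepsilon=0$. The trajectory is *team-optimal* if it minimizes $J$ on every such $I$ for its own end states. An *optimal play* is either team-optimal or $\varepsilon$-Nash with $\varepsilon\le\delta_0$.

This follows Halkin's notion of finite optimality [15]. It includes all open-loop Nash equilibria and team optima on a finite horizon, whatever the terminal costs. It also includes those on the infinite horizon with finite cost, and it remains meaningful when the total cost diverges. The case $N=1$ is ordinary optimal control.

## III. Quasi-Minimality of Optimal Plays

The first step removes the graph, the drifts and the competition between followers, at the price of one constant.

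**Theorem 1 (Reduction to one functional).** Under Assumptions 1–3, every trajectory satisfies
$$J(y;I)\asymp\mathcal F(e;I). \tag{13}$$
There is a structural $M$ such that every optimal play satisfies
$$\mathcal F(e;I)\le M\mathcal F(\zeta;I) \tag{14}$$
whenever $I$ is compact and $\zeta$ has the same end states as $e$.

*Proof:* We omit $I$. Since $\mathcal H$ is invertible, (2) gives
$$Q(\mathbf e)\asymp\sum_iQ(\mathbf e_i)\asymp\sum_iQ(\mathbf y_i).$$
Together with $e^{(n)}=\mathcal H(u+F)$ and Assumption 3, this yields
$$E:=\sum_i\int\big[Q(\mathbf e_i)+q_n(|u_i|)\big]\asymp\mathcal F(e).$$
The terms $\psi_i$ contribute at most $C\delta\mathcal F(e)$ in absolute value, so (13) holds for small $\delta_0$. For a team optimum, (14) follows by comparison with $\mathcal H^{-1}\zeta$.

For an $\varepsilon$-Nash play, let follower $i$ alone deviate to
$$y_i'=\sum_jp_{ij}y_j+\zeta_i. \tag{15}$$
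This has the correct end states. Since $p_{ii}=0$, the new local error is $\zeta_i$. The new input is
$$u_i'=\sum_jp_{ij}u_j+\rho_i,\qquad \rho_i=\zeta_i^{(n)}+\sum_jp_{ij}F_j(t,\mathbf y_j)-F_i(t,\mathbf y_i').$$
We have $Q(\mathbf y_i')\le CQ(\mathbf e)+CQ(\boldsymbol\zeta)$. Hence $\int q_n(|\rho_i|)$, and the integrals of $|\psi_i|$ along $y_i$ and $y_i'$, are at most $C\mathcal F(\zeta)+C\delta\mathcal F(e)$.

Choose a structural $\eta>0$ with $(1+\eta)^\beta(w_j-1)\le w_j-\frac12$ for all $j$. By (12), (2) and convexity of $q_n$,
$$\int\big[Q(\mathbf e_i)+q_n(|u_i|)\big]\le(1+\eta)^\beta\sum_jp_{ij}\int q_n(|u_j|)+C\mathcal F(\zeta)+C(\delta+\varepsilon)\mathcal F(e).$$
Multiply by $w_i$, sum over $i$, and use (1). This gives
$$\tfrac12E\le C\mathcal F(\zeta)+C(\delta+\varepsilon)\mathcal F(e).$$
For small $\delta_0$ the last term is absorbed on the left, which proves (14). ∎

In any dimension, define the drift-free value function
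$$V(Z)=\inf\{\mathcal F(\zeta;[0,\infty)):\ \boldsymbol\zeta(0)=Z,\ \zeta(t)=0\text{ for large }t\}. \tag{16}$$
Cutting off a polynomial shows that $V$ is finite and that $V(Z)\to0$ as $Z\to0$. If an optimal play has $T<\infty$, then (14) on long intervals gives
$$G(t):=\mathcal F(e;[t,\infty))\le MV(\mathbf e(t))\qquad\text{for all }t\ge0. \tag{17}$$

## IV. Settling-Time Estimates

In this section $M\ge1$ is arbitrary, and constants may also depend on $M$.

### A. Upper Bound

**Lemma 3.** Let $\Theta(0,s)<\infty$.

(i) If (14) holds on all subintervals of $[t_0,t_1]$ and $\mathcal F(e;[t_0,t_1])\le W(s)$, then $e=0$ on $[t_0+C\Theta(0,s),\,t_1-C\Theta(0,s)]$.

(ii) If (17) holds and $G(0)\le W(s)$, then $T\le C\Theta(0,s)$.

*Proof:* For (i), put $E(r)=\mathcal F(e;[t_0+r,t_1-r])$, with $E(r)=0$ if the interval is empty. We claim that, for every $s>0$,
$$E(r)\le W(s)\quad\Longrightarrow\quad E(r+C\tau(s))\le W(s/2). \tag{18}$$
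Let $\sigma\le\frac12$ be fixed below. Set $a=\sigma s$, $h=\tau(a)$ and $\ell=\lceil2\sigma^{-\beta-1}\rceil$. By (5), $\ell h\le\ell\sigma^{-\beta}\tau(s)$, so it suffices to bound $E(r+\ell h)$. We may assume that this number is positive.

For some $r'=r+jh$ with $0\le j<\ell$,
$$E(r')-E(r'+h)\le W(s)/\ell\le W(a)/2=hq_0(a)/2.$$
The left side is the energy in two windows of length $h$. In each of them, therefore, $|e|\le a$ on a set of measure at least $h/2$.

On these windows let $\zeta$ be $e$ times a cutoff that equals $1$ at the outer endpoint. Between them let $\zeta=0$. By (14), (8), (4) and (5),
$$E(r+\ell h)\le E(r')\le CW(a)\le C(2\sigma)^{1/n}W(s/2).$$
Here $C$ is independent of $\sigma$, so a small $\sigma$ proves (18).

Apply (18) successively to $s,s/2,s/4,\dots$. The total increase in $r$ is at most $C\sum_{j\ge0}\tau(2^{-j}s)\le C\Theta(0,s)$, and $W(2^{-j}s)\to0$. This proves (i).

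For (ii), replace $E$ by $G$. There is now one window, after which $\zeta$ is extended by zero, and (17) replaces (14). ∎

### B. Lower Bound

The converse rests on a different comparison. If the remaining energy falls too quickly, a slower trajectory is much cheaper.

**Lemma 4.** For each $\gamma\in(0,1]$ there are $c,\omega>0$, depending also on $\gamma$, with the following property. Let $m\in\mathcal K$ and $0\le s_*<s_0$, and suppose that on $(s_*,s_0]$
$$\tau_m\ge\gamma\tau,\qquad \tau_k\le\omega\tau\quad(k\in\mathcal K,\ k>m). \tag{19}$$
If (17) holds, $G(0)=W(s_0)$, and $e^{(k)}(0)=0$ for $m\le k<n$, then $T\ge c\,\Theta(s_*,s_0)$.

*Proof:* Let $\theta\in(0,\frac14]$ be fixed at the end. The constants $C$ below do not depend on $\theta$. Put $\sigma=\theta^{2n\beta}$, and choose $\Lambda\ge1$ with $\Lambda^{1-\alpha}\sigma^{-\beta-1}\le\theta$. Set
$$\xi=\frac{\theta}{2\Lambda},\qquad \ell=\lceil\sigma^{-\beta-2}\rceil,\qquad \omega=\frac{\xi\sigma^\beta}{\ell}.$$
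Let $s_j=\sigma^js_0$, and let $t_j$ be the first time at which $G=W(s_j)$. We show that
$$t_{j+1}-t_j\ge\xi\tau(s_j)\qquad\text{whenever }s_j>s_*. \tag{20}$$
Since every $t_j\le T$, summing (20) and using Lemma 1 proves the lemma.

Suppose that $j$ is the first index at which (20) fails. Write $s=s_j$, $\tau=\tau(s)$ and $W=W(s)$.

*Step 1: Choice of a starting time.* If $j=0$, put $t'=0$. If $j\ge1$, then $t_j-t_{j-1}\ge\xi\sigma^\beta\tau$ and $G(t_{j-1})\le\sigma^{-\beta-1}W$ by (5). Divide $[t_j-\xi\sigma^\beta\tau,t_j]$ into $\ell$ intervals of length $h=\omega\tau$. One of them, $I=[t',t'+h]$, satisfies
$$\mathcal F(e;I)\le\sigma W. \tag{21}$$
In both cases,
$$W\le G(t')\le\sigma^{-\beta-1}W,\qquad t_{j+1}-t'\le2\xi\tau,\qquad G(t_{j+1})\le\theta^{2\beta}W. \tag{22}$$

*Step 2: The derivatives of order below $m$ are small.* Let $H=[t',t'+\tau]$. Since $q_0(\theta s)\ge\theta^\beta q_0(s)$, (22) shows that the part of $H$ where $|e|>\theta s$ has measure at most $2\xi\tau+\theta^\beta\tau\le\tau/2$.

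Put $b=s/\tau^m$. By (19), $W\le C\tau q_m(b)$. Convexity gives
$$x\le\rho+\rho\,q_m(x)/q_m(\rho)\qquad(x\ge0,\ \rho>0).$$
Apply this to $x=|e^{(m)}|$, with $\rho=\Lambda b$ on $[t',t_{j+1}]$ and $\rho=\theta b$ on the rest of $H$. By (22),
$$\int_H|e^{(m)}|\le b\tau\big(2\xi\Lambda+C\Lambda^{1-\alpha}\sigma^{-\beta-1}+\theta+C\theta^{1+\beta}\big)\le C\theta s\tau^{1-m}. \tag{23}$$
Now (7) gives $|e^{(k)}(t')|\le C\theta s\tau^{-k}$ for $k<m$.

*Step 3: A cheaper continuation.* Let $\Pi$ be the Taylor polynomial of $e$ at $t'$ of degree $m-1$. Let $\zeta_1$ be $\Pi$ times a cutoff on $[t',t'+\theta^{1/n}\tau]$ that equals $1$ near $t'$, extended by zero. For $0\le k\le n$,
$$|\zeta_1^{(k)}|\le C\theta s(\theta^{1/n}\tau)^{-k}\le Cs\tau^{-k}.$$
By (4), the energy of $\zeta_1$ is at most $C\theta^{1/n}W$.

If $j=0$, the hypothesis on the initial state shows that $\zeta_1$ starts from $\mathbf e(t')$, and we put $\zeta_2=0$.

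If $j\ge1$, let $\zeta_2$ be $e-\Pi$ times a cutoff on $I$ that equals $1$ near $t'$, extended by zero. Put $a=h^{m-1}\int_I|e^{(m)}|$. Taylor's formula gives $|(e-\Pi)^{(k)}|\le ah^{-k}$ on $I$ for $k<m$, while $(e-\Pi)^{(k)}=e^{(k)}$ for $k\ge m$. Moreover:

- For $k<m$, (23) gives $ah^{-k}\le Cs\tau^{-k}$, so $q_k(ah^{-k})\le Cq_0(s)$.
- For $k=m$, Jensen's inequality gives $hq_m(ah^{-m})\le\mathcal F(e;I)$.
- For $k>m$ in $\mathcal K$, we have $a\le Cs$ and $h\ge\tau_k(s)$, so again $q_k(ah^{-k})\le Cq_0(s)$.

By (8) and (21), the energy of $\zeta_2$ is at most $C(\sigma+\omega)W\le C\theta W$.

In both cases $\zeta_1+\zeta_2$ starts from $\mathbf e(t')$ and eventually vanishes. Thus (17) and (22) give $W\le C\theta^{1/n}W$. This is false for small $\theta$, which proves (20). ∎

## V. Exact Fixed-Time Leader–Follower Consensus

### A. The Criterion

A play *starts at rest at distance $r$* if $|e(0)|=r>0$ and $e^{(k)}(0)=0$ for $1\le k<n$.

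**Theorem 2 (Fixed-time criterion).** Let Assumptions 1–3 hold.

(i) Suppose that $\Theta<\infty$, and put $T^*=C\Theta$. Every optimal play on $[0,S]$ has $y=0$ on $[T^*,S-T^*]$. Every optimal play on $[0,\infty)$ has $T\le T^*$, and $\sup_t|\mathbf y(t)|\to0$ uniformly over these plays as $\mathbf y(0)\to0$.

(ii) Suppose that $\Theta(0,1)<\infty$. Every optimal play on $[0,\infty)$ with $\mathcal F(e;[0,\infty))<\infty$ has $T<\infty$. If it starts at rest at distance $r$, then $T\le C\Theta(0,r)$.

(iii) Suppose that the penalties are regular. There are $c_1,r_0>0$, depending also on the penalties, such that every optimal play on $[0,\infty)$ starting at rest at distance $r$ satisfies
$$T\ge c_1\Theta(0,r)\quad(r\le r_0),\qquad T\ge c_1\Theta(1,r)\quad(r\ge1/r_0).$$
In particular, if $\Theta=\infty$, no choice of one optimal play for each initial state has bounded settling times.

*Proof:* Theorem 1 and Lemma 3(i) give the finite-horizon assertion in (i), since $\Theta(0,s)\le\Theta$ for every $s$. Letting $S\to\infty$ gives $T\le T^*$.

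By (17), $G(0)\to0$ as $\mathbf y(0)\to0$. On every unit window, $|e|$ is then small on a set of measure at least $\frac12$, and $\int|e^{(n)}|$ is small by Jensen's inequality. Estimate (7) completes (i).

Lemma 3(i) with $t_1\to\infty$ also gives the first assertion of (ii).

For the remaining assertions we may assume $T<\infty$, so (17) holds. Define $s_0$ by $G(0)=W(s_0)$. We claim that a start at rest implies
$$s_0\asymp r. \tag{24}$$
Cutting off the constant $e(0)$ over time $\tau(r)$ gives $G(0)\le CW(r)$. Hence $s_0\le Cr$ by (5).

Conversely, let $s=2^ns_0$, so that $G(0)\le W(s)/2$. Then $|e|\le s$ on at least half of $[0,\tau(s)]$. Choose $k$ with $\tau_k(s)=\tau(s)$. By Jensen's inequality, the mean of $|e^{(k)}|$ over this interval is at most $s/\tau(s)^k$. Now (7) gives $r\le Cs$, which proves (24). Lemmas 3(ii) and 1 complete (ii).

For (iii), consider either end of $(0,\infty)$. At least one ratio $\tau_k/\tau$ tends to $1$ there. Let $m$ be the largest index with a positive limit, and let $\gamma$ be half of that limit. Then (19) holds near this end, with the $\omega$ of Lemma 4.

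At zero, Lemma 4 with $s_*=0$, (24) and Lemma 1 give $T\ge c_1\Theta(0,r)$. At infinity, they give $T\ge c'\Theta(s_1,r)$ for fixed $c',s_1>0$ and large $r$. For $r\ge2s_1$, this is at least a constant multiple of $\Theta(1,r)$. ∎

By Remark 1, a finite $T^*$ can be brought below any prescribed deadline by increasing the weight on $q_0$.

**Corollary 1 (Exponent rule).** Let each nonzero $q_k$ be a finite sum of powers with positive coefficients, with smallest exponent $\mu_k$ and largest exponent $\nu_k$. Assume $\mu_0>0$ and $\mu_k>1$ for $k\in\mathcal K$. Then Assumption 2 holds, the penalties are regular, and
$$\Theta<\infty\quad\Longleftrightarrow\quad \mu_0<\mu_k\ \text{ and }\ \nu_0>\nu_k\ \text{ for all }k\in\mathcal K.$$

*Proof:* Take $\alpha=\min_{k\in\mathcal K}\mu_k$, and let $\beta$ be the largest exponent present. Each $\tau_k(s)^k$ is asymptotic to a positive multiple of $s^{1-\mu_0/\mu_k}$ at zero and of $s^{1-\nu_0/\nu_k}$ at infinity. ∎

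**Remark 2 (Two consequences).** Consider the cost
$$\lambda(|\mathbf e_i|^\mu+|\mathbf e_i|^\nu)+|u_i|^2,\qquad 1<\mu<2<\nu,$$
under Assumptions 1 and 3. It gives fixed-time consensus for $n=1$. For $n\ge2$ it corresponds to $q_1=q_0$, so $\tau_1\equiv1$. An optimal play that starts at rest at a small distance then never settles, even with zero drift.

The threshold is finer than any power. For $\mathcal K=\{n\}$, $q_n(s)=s^2$ and $q_0(s)=s^2(\rho+|\ln s|)^\rho$ with $\rho>0$, one has $\Theta<\infty$ exactly when $\rho>2n$.

### B. A Moving Leader

A moving leader or a formation offset usually makes $F_i(t,0)\neq0$. A follower then pays for the whole input that keeps it in formation, and may prefer a small permanent error.

**Assumption 4 (Smooth persistent mismatch).** One has $q_n(s)=s^2$, $\psi_i=0$, and
$$F_i(t,Z)=d_i(t)+\sum_{k<n}A_{ik}(t)Z_k+R_i(t,Z),\qquad |R_i|\le L(|Z|^2+|Z|^\nu),$$
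with $\nu\ge2$. The functions $d_i,A_{ik}$ are $C^n$, and their derivatives of orders $0,\dots,n$ are bounded by $L$.

By Taylor's formula, such an expansion holds for some $L$ under two conditions. The drift $f_i$ is time-invariant, $C^{n+1}$ and $O(1+|\mathbf x_i|^\nu)$. The reference $x_0+o_i$ has bounded continuous derivatives of orders $0,\dots,2n$.

Define
$$g_i=2\sum_{k<n}(-1)^k(A_{ik}^\top d_i)^{(k)}-2(-1)^nd_i^{(n)}.$$

**Theorem 3 (Exact tracking of a moving leader).** Let Assumptions 1, 2 and 4 hold.

(i) There is $\Lambda_0$, depending only on $L$ and the structural data, such that the conclusions of Theorem 2 hold whenever
$$Q(Z)\ge\Lambda_0\big(|Z_0|+|Z|^2+|Z|^{2\nu}\big)\quad\text{for all }Z. \tag{25}$$
In this case $\Theta(0,1)<\infty$, so the criterion becomes $\Theta(1,\infty)<\infty$.

(ii) If $\liminf_{s\to0}q_0(s)/s=0$, a Nash play or team-optimal play can vanish on an open interval only if every $g_i$ vanishes there.

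*Proof:* Put $\bar F_i=F_i-d_i$. Then
$$|u_i|^2=|y_i^{(n)}-\bar F_i|^2-2d_i\cdot y_i^{(n)}+2d_i\cdot\bar F_i+|d_i|^2.$$
Integrating the linear terms by parts gives
$$\int_I|u_i|^2=\int_I\big[|y_i^{(n)}-\bar F_i|^2+\bar\psi_i(t,\mathbf y_i)\big]+B_i,\qquad \bar\psi_i(t,Z)=g_i\cdot Z_0+2d_i\cdot R_i, \tag{26}$$
where $B_i$ depends only on $I$ and the end states of $y_i$. The problem with data $(\bar F_i,\bar\psi_i)$ therefore has the same optimal plays. These data satisfy
$$|\bar F_i|^2+|\bar\psi_i|\le C(L+L^2)\big(|Z_0|+|Z|^2+|Z|^{2\nu}\big).$$
For large $\Lambda_0$, (25) gives Assumption 3 for them, and Theorem 2 applies.

Also, $q_0(s)\ge\Lambda_0s$, and $q_k(x)\le q_k(1)x^\alpha$ for $x\le1$ and $k\in\mathcal K$. Hence $\tau_k(s)=O(s^{(1-1/\alpha)/k})$ at zero. This proves (i).

For (ii), suppose that $y=0$ on an open interval where $g_i\not\equiv0$. Choose a smooth $\phi$ compactly supported there with $\int g_i\cdot\phi<0$. By (26), the deviation $y_i'=s\phi$ changes each of $J_i$ and $J$ by at most
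$$s\int g_i\cdot\phi+O\big(q_0(s)+s^\alpha+s^2\big).$$
This is negative along a sequence $s\to0$, contradicting optimality. ∎

For $f_i=0$ and constant offsets, $g_i=2(-1)^nx_0^{(2n)}$. Thus even pure integrators need a corner in $q_0$ to track a sinusoid both optimally and exactly.

Conversely, the cost
$$\lambda_0\big(|e_i|+|e_i|^{2\nu+1}\big)+\lambda\sum_{k=1}^{n-1}\big(|e_i^{(k)}|^2+|e_i^{(k)}|^{2\nu}\big)+|u_i|^2 \tag{27}$$
satisfies (25) and the exponent rule when $\lambda_0\ge\lambda$ and $\lambda$ is large. Its design uses only $L$, $\nu$, $n$ and the graph.

### C. Existence of Optimal Plays

**Theorem 4 (Existence).** Let $\psi_i=0$ and $\Theta<\infty$, and assume the hypotheses of Theorem 2 or of Theorem 3(i). From every initial state, the following exist on $[0,\infty)$:

(a) a team-optimal play;

(b) a Nash play, if the graph is acyclic;

(c) a Nash play, if each $Q_i(t,\cdot)$ is convex and each $F_i(t,\cdot)$ is affine;

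(d) an $\varepsilon$-Nash play for a given $\varepsilon>0$, if each $Q_i(t,\cdot)$ is convex and $\delta$ (respectively $1/\Lambda_0$) is small enough in terms of $\varepsilon$.

*Proof:* By (26), we may work under Assumption 3 with an auxiliary term $\psi_i$. In case (c), both $F_i$ and $\psi_i$ are then linear in the state.

Put $z_i=\sum_jp_{ij}y_j$. For $\delta_0\le2^{-\beta-2}$, (2) gives
$$2^{-\beta-1}\mathcal F(y_i)-\mathcal F(z_i)\le J_i\le C\mathcal F(y_i)+C\mathcal F(z_i). \tag{28}$$

*Finite horizon.* Let $\mathcal X_i$ be the set of trajectories on $[0,S]$ with the given initial state and zero final state. A subset on which $\int q_n(|y_i^{(n)}|)$ is bounded is bounded in the Sobolev space $W^{n,\alpha}$ and relatively compact in $C^{n-1}$. On such a subset, $C^{n-1}$ convergence implies weak convergence of $y_i^{(n)}$.

There, $J_i$ is the sum of a jointly continuous term and the term $\int q_n(|u_i|)$. The latter depends only on $y_i$ and is lower semicontinuous by convexity of $q_n$. In particular, limits of best responses are best responses.

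By (13), $J$ attains its minimum on $\prod_i\mathcal X_i$. On an acyclic graph, (28) lets the followers minimize one after another in topological order. This gives a Nash equilibrium.

In case (c), let
$$\|\varphi\|=\inf\Big\{\lambda>0:\int q_n(|\varphi|/\lambda)\le1\Big\}$$
be the Luxemburg norm, and let $\varpi=\mathcal H^{-1}\mathbf 1$. Restrict follower $i$ to the subset of $\mathcal X_i$ where $\|y_i^{(n)}\|\le R\varpi_i$. For large $R$, these sets are nonempty, convex and compact in $C^{n-1}$. Since $J_i$ is convex in $y_i$, the best-response map has nonempty convex values and closed graph. Such a map on a compact convex subset of a locally convex space has a fixed point [16].

Fix $\zeta\in\mathcal H\prod_i\mathcal X_i$. For large $R$, the deviation (15) from the fixed point obeys the restriction, because
$$\|y_i'^{(n)}\|\le R(\varpi_i-1)+\|\zeta_i^{(n)}\|\le R\varpi_i.$$
The proof of Theorem 1 therefore gives $\mathcal F(e)\le M\mathcal F(\zeta)$, independently of $R$. For large $R$ the restrictions are thus inactive. By convexity, the fixed point is a Nash equilibrium on $\prod_i\mathcal X_i$.

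*Infinite horizon.* Let $y^S$ be the solution just obtained, with $S>2T^*$. It vanishes on $[T^*,S-T^*]$ by Theorem 2. It then vanishes on $[T^*,S]$ by (14) with $\zeta=0$. Applying (14) with one fixed compactly supported $\zeta$ bounds its energy independently of $S$.

A subsequence therefore converges to a trajectory $y$ supported in $[0,T^*]$. Every modification of $y$ on a compact interval that preserves the end states is feasible for all large $S$. The running costs vanish along the zero trajectory. The continuity properties above let us pass to the limit in the optimality inequalities. This proves (a)–(c).

*Approximate equilibria.* Take the Nash play $y$ given by (c) for $F_i=\psi_i=0$, and denote the corresponding costs by $J_i^0$. By (2), for every trajectory, every compact interval and $0<\eta\le1$,
$$|J_i-J_i^0|\le(C\eta+C_\eta\delta)\mathcal F(y_i).$$
If $y_i'$ lowers $J_i$, then (28) gives $\mathcal F(y_i')\le C\mathcal F(e)$. Since $y_i'$ cannot lower $J_i^0$, its gain is at most $C(\eta+C_\eta\delta)\mathcal F(e)$. Choosing $\eta$ and then $\delta$ small proves (d). ∎

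For regular penalties, Theorems 2–4 give an equivalence. Optimal plays exist from every initial state and settle within a common time if and only if $\Theta<\infty$.

### D. Suboptimal and Distributed Feedback

Optimal plays depend on the drifts and on distant agents. The same convergence can be obtained from the single-agent function $V$ of (16), which depends on neither. The next lemma is a nonsmooth counterpart of [5, Theorem 5.1].

**Lemma 5 (Local value function).** Let $q_0$ be convex and $q_n(s)=s^2$. Then $V$ is convex, and every subgradient $\pi\in\partial V(Z)$ satisfies
$$Q(Z)+\sum_{k=0}^{n-2}\pi_k\cdot Z_{k+1}=\tfrac14|\pi_{n-1}|^2. \tag{29}$$
The block $v(Z):=\pi_{n-1}$ does not depend on the choice of $\pi$ and is continuous in $Z$.

*Proof:* See Appendix C.

Call a trajectory on $[0,\infty)$ *$M_1$-suboptimal* if, at every time, its remaining team cost is at most $M_1$ times that of every continuation that settles in finite time.

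**Theorem 5 (Suboptimality and distributed feedback).** Let Assumptions 1–3 hold with $\psi_i=0$.

(i) For every $M_1\ge1$, the infinite-horizon conclusions of Theorem 2 hold for all $M_1$-suboptimal trajectories, with constants depending also on $M_1$.

(ii) Let $q_0$ be convex and $q_n(s)=s^2$. Under the feedback
$$u_i=-\kappa\,v(\mathbf e_i),\qquad \kappa=1+\max_jw_j, \tag{30}$$
every maximal solution exists on $[0,\infty)$ and is $M_1$-suboptimal for a structural $M_1$. In particular, $T\le C\Theta$ if $\Theta<\infty$.

*Proof:* By (13), $M_1$-suboptimality and (17) are equivalent up to structural factors. Part (i) follows from the proof of Theorem 2, using Lemma 3(ii) for the upper bounds.

Part (ii) is a nonlinear form of the gain-margin argument of [17]. Solutions exist locally by continuity of $v$. Write $v_i=v(\mathbf e_i)$ and $\phi=\mathcal HF$. By (29) and the chain rule for convex functions, almost everywhere
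$$\frac{d}{dt}V(\mathbf e_i)=-Q(\mathbf e_i)+\tfrac14|v_i|^2-\kappa\,v_i\cdot\Big(v_i-\sum_jp_{ij}v_j\Big)+v_i\cdot\phi_i.$$
From (1) and $2v_i\cdot v_j\le|v_i|^2+|v_j|^2$,
$$\sum_iw_i\,v_i\cdot\Big(v_i-\sum_jp_{ij}v_j\Big)\ge\tfrac12\sum_i|v_i|^2.$$
Also $v_i\cdot\phi_i\le\frac14|v_i|^2+C\delta Q(\mathbf e)$. Hence, for small $\delta_0$,
$$\frac{d}{dt}\sum_iw_iV(\mathbf e_i)\le-\tfrac12\sum_i\big[Q(\mathbf e_i)+|v_i|^2\big]\le-c\big[Q(\mathbf e)+|e^{(n)}|^2\big].$$
Thus $e^{(n)}$ is square integrable, which excludes finite escape. Integrating from $t$ and using $V(\mathbf e_i)\le V(\mathbf e)$ gives (17). ∎

**Remark 3 (Consequence for learning).** When $\Theta<\infty$, a learned policy with bounded *relative* cost error still converges exactly in fixed time, however large that bound is.

### E. Example

The network simulated in [4] has four first-order followers on a directed path, a smooth drift of cubic growth, constant offsets and a bounded helical leader. Assumption 4 holds with $n=1$ and $\nu=3$. The cost (27) becomes
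$$\lambda(|e_i|+|e_i|^7)+|u_i|^2,\qquad \Theta=\lambda^{-1/2}\int_0^\infty\frac{ds}{\sqrt{s+s^7}}\le\frac{12}{5\sqrt\lambda}.$$
For all large $\lambda$, Nash plays exist from every initial state by Theorem 4(b). By Theorem 3, each of them holds the formation exactly from time $C/\sqrt\lambda$ onward. This cost is nonnegative and contains no model, and no compact operating domain is assumed.

## VI. Conclusion

For integrator chains with dominated nonlinear drift and regular penalties of the class considered, fixed-time optimality is decided by one integral of the running cost. The criterion is the same for a single agent, a team and an open-loop Nash equilibrium on any rooted digraph. With a quadratic input cost and smooth data, a corner in the position penalty extends it to a moving leader.

Three questions are not settled here: whether regularity can be dropped from the necessity statement, whether exact Nash plays always exist for nonlinear drifts on graphs with cycles, and whether feedback Nash equilibria obey the same criterion. No algorithm for learning the optimal plays is claimed.

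## Appendix A: Proof of Lemma 1

Let $\rho=q_0(\theta s)/q_0(s)\in[1,\theta^\beta]$. For $k\in\mathcal K$, the inverse $q_k^{-1}$ is increasing and concave, and it vanishes at zero. Therefore
$$1\le\frac{q_k^{-1}(q_0(\theta s))}{q_k^{-1}(q_0(s))}\le\rho,\qquad\text{so}\qquad(\theta/\rho)^{1/k}\le\frac{\tau_k(\theta s)}{\tau_k(s)}\le\theta^{1/k}.$$
Multiplying by $\rho$ shows that the corresponding ratio for $q_0\tau_k$ lies in $[\theta^{1/n},\theta^{\beta+1}]$. Taking maxima over $k$ proves (5). The other assertions follow from continuity of $W$ and from integrating the first part of (5). ∎

## Appendix B: Proof of Lemma 2

Let $\Pi$ be the Taylor polynomial of $z$ of degree $k-1$ at an endpoint of $I$, and put $R=h^{k-1}\int_I|z^{(k)}|$. Then $h^j|z^{(j)}-\Pi^{(j)}|\le R$ on $I$ for $j<k$.

In particular, $|\Pi|\le a+R$ on a set of measure at least $h/2$. This set contains $k$ points at mutual distance at least $h/(4n)$, since fewer than $n$ intervals of length $h/(2n)$ cannot cover it. Lagrange interpolation at these points gives $h^j|\Pi^{(j)}|\le C(a+R)$ on $I$. This proves (7).

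For $k\in\mathcal K$, Leibniz's rule and (7) give
$$|(\chi z)^{(k)}|\le|z^{(k)}|+Cah^{-k}+\frac Ch\int_I|z^{(k)}|.$$
Apply $q_k$, use (2) and Jensen's inequality, and integrate. Since also $q_0(|\chi z|)\le q_0(|z|)$, summation proves (8). ∎

## Appendix C: Proof of Lemma 5

The energy is convex and the constraints in (16) are linear. Hence $V$ is convex, and being finite it is locally Lipschitz. Fix $\pi\in\partial V(Z)$.

Let $z$ satisfy $\mathbf z(0)=Z$ and $z^{(n)}=-\pi_{n-1}/2$ on $[-t,0]$. The subgradient inequality and concatenation of trajectories give
$$\pi\cdot(\mathbf z(-t)-Z)\le V(\mathbf z(-t))-V(Z)\le\mathcal F(z;[-t,0]).$$
Dividing by $t$ and letting $t\to0$ proves "$\ge$" in (29).

Next, for each $t\in(0,1]$, choose a competitor $z$ in (16) with energy at most $V(Z)+t^2$. Then
$$t^2\ge\mathcal F(z;[0,t])+\pi\cdot(\mathbf z(t)-Z)\ge\int_0^t\Big[Q(\mathbf z)+\sum_{k=0}^{n-2}\pi_k\cdot z^{(k+1)}-\tfrac14|\pi_{n-1}|^2\Big].$$
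The functions $z^{(n)}$ are bounded in $L^2$, so $\sup_{[0,t]}|\mathbf z-Z|\to0$ as $t\to0$. Dividing by $t$ proves "$\le$".

On the convex set $\partial V(Z)$, the left side of (29) is affine in $\pi$, and the right side is strictly convex in $\pi_{n-1}$. Hence $\pi_{n-1}$ is constant on this set. Finally, $v$ is continuous because $\partial V$ is locally bounded and has closed graph. ∎

## References

[1] K. G. Vamvoudakis, F. L. Lewis, and G. R. Hudas, "Multi-agent differential graphical games: Online adaptive learning solution for synchronization with optimality," *Automatica*, vol. 48, 2012.

[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] W. M. Haddad and A. L'Afflitto, "Finite-time stabilization and optimal feedback control," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] T. D. Vu and M. Doan, "Inverse-optimal fixed-time integral reinforcement learning for unknown nonlinear leader-follower multi-agent systems," arXiv:2611.14927, 2026.

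[5] W. Weng, Y. Chitour, and P. Mason, "Finite-time stabilization of linear systems via optimal control," arXiv:2607.22191, 2026.

[6] M. Gugat, M. Schuster, and E. Zuazua, "The finite-time turnpike phenomenon for optimal control problems: Stabilization by non-smooth tracking terms," arXiv:2006.07051, 2020.

[7] A. Cohen and A. Zitridis, "Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity," arXiv:2611.31906, 2026.

[8] J. B. Keller, "On solutions of $\Delta u=f(u)$," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[9] R. Osserman, "On the inequality $\Delta u\ge f(u)$," *Pacific J. Math.*, vol. 7, 1957.

[10] J. L. Vázquez, "A strong maximum principle for some quasilinear elliptic equations," *Appl. Math. Optim.*, vol. 12, 1984.

[11] F. Bernis, "Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$," *Comm. Partial Differential Equations*, vol. 9, 1984.

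[12] A. A. Kon'kov and A. E. Shishkov, "Generalization of the Keller–Osserman theorem for higher order differential inequalities," arXiv:1811.02981, 2018.

[13] M. Giaquinta and E. Giusti, "Quasi-minima," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 1, 1984.

[14] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[15] H. Halkin, "Necessary conditions for optimal control problems with infinite horizons," *Econometrica*, vol. 42, 1974.

[16] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[17] H. Zhang, F. L. Lewis, and A. Das, "Optimal design for synchronization of cooperative systems: State feedback, observer and output feedback," *IEEE Trans. Autom. Control*, vol. 56, 2011.
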